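\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\grad}{\mathrm{grad}_{\mathbf{U}}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Iteration Complexity of Alternating Riemannian/Projected Gradient Descent Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair principal component analysis (FPCA) seeks one subspace that represents several groups of data well. It is an instance of non-convex linear minimax optimization over a Riemannian manifold. For this class, Xu, Jiang, Pu, Liu, and So introduced the alternating Riemannian/projected gradient descent ascent (ARPGDA) algorithm, with an $\cO(\varepsilon^{-3})$ bound on the number of iterations needed to reach $\varepsilon$-stationarity. Their argument couples three consecutive dual iterates, and later analyses of related algorithms go through the smoothness of a value function. In this paper, we give a short, complete proof that needs neither. We use a potential function that can be written in two ways: the ascent step bounds one expression and the descent step bounds the other. The proof covers all the original parameter choices, does not require a compact manifold, and gives explicit constants.
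\end{abstract}

\section{Introduction}

Principal component analysis chooses a subspace according to its average performance on a dataset, so some groups in the data may be represented much worse than others. Fair principal component analysis (FPCA) \cite{samadi,tantipongpipat} judges a subspace by the group that it serves worst. Early methods for FPCA used semidefinite relaxation \cite{samadi,tantipongpipat} or subgradient steps \cite{zalcberg}. The work \cite{arpgda} treated it as a minimax problem over a manifold and introduced the alternating Riemannian/projected gradient descent ascent (ARPGDA) algorithm. Its main theorem states that ARPGDA stops at an $\varepsilon$-stationary point after $\cO(\varepsilon^{-3})$ iterations.

Two approaches to such bounds are closest to our subject. The first follows a regularized objective along the iterates. It is outlined in \cite{arpgda}, on the model of the Euclidean analysis in \cite{pan}, and its key estimate involves three consecutive dual iterates. The second maximizes out the dual variable, shows that the resulting value function is smooth, and controls the change of this function between iterations. It was used in \cite{rada}, and later for nonsmooth \cite{xieli} and stochastic \cite{storada} problems, in each case for algorithms other than ARPGDA. Most recently, the work \cite{chen} obtained an $\cO(\varepsilon^{-3})$ bound for general concave dependence on the dual variable, with a momentum method and a considerably longer analysis.

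In this paper, we prove the theorem of \cite{arpgda} with a different potential function: the maximum over the dual set of the \emph{linearization} of the regularized objective at the current iterate. This quantity depends on the current iterate only and is always within $\varepsilon/4$ of the true objective. Its decrease, up to a summable error, follows from one use of the projection inequality and one use of each smoothness condition. The algorithm and the rate are due to \cite{arpgda}; our contribution is the proof. Section~\ref{sec:compare} says what it removes from the earlier arguments and what it owes to them.

\section{FPCA and Its Minimax Form}

Let $\bX_i\in\mathbb{R}^{d\times n_i}$ hold the samples of group $i$, and put $\bA_i=\bX_i\bX_i^T$ for $i=1,\ldots,n$. FPCA maximizes $\min_i\langle\bA_i,\bU\bU^T\rangle$ over the Stiefel manifold $\mathcal{S}=\{\bU\in\mathbb{R}^{d\times r}\mid\bU^T\bU=\bI_r\}$. The smallest of $n$ numbers is also their smallest convex combination. Hence, with $\Delta$ the probability simplex in $\mathbb{R}^n$, FPCA amounts to
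\begin{equation}\label{fpca}
\min_{\bU\in\mathcal{S}}\max_{\by\in\Delta}\ -\sum_{i=1}^n y_i\langle\bA_i,\bU\bU^T\rangle .
\end{equation}
As in \cite{arpgda}, we study the more general problem
\begin{equation}\label{problem}
\Phi_*:=\inf_{\bU\in\cM}\Phi(\bU),\qquad \Phi(\bU):=\max_{\by\in\cY}f(\bU,\by).
\end{equation}
Here $\cM$ is a Riemannian manifold, $\cY$ is a non-empty compact convex subset of a Euclidean space with $R:=\max_{\by\in\cY}\|\by\|>0$, and $f(\bU,\cdot)$ is linear or affine for each $\bU$. In particular, $\nabla_{\by}f(\bU,\by)$ does not depend on $\by$.

Throughout, the optimal value $\Phi_*$ is finite. This is automatic when $\cM$ is compact, as it is for FPCA. The condition is left implicit in \cite{arpgda} and is stated in \cite[Assumption 1]{rada}. It cannot be omitted: the function $f(u,y)=uy$ on $\mathbb{R}\times[1,2]$ meets all the other hypotheses below, yet its derivative in $u$ is never smaller than $1$.

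\section{Analysis of the ARPGDA Algorithm}

We first recall the algorithm and then prove its complexity bound.

\subsection{The Algorithm}

We write $T_{\bU}\cM$ for the tangent space at $\bU$, $\mathcal{R}_{\bU}\colon T_{\bU}\cM\to\cM$ for a retraction, and $\grad$ for the Riemannian gradient in $\bU$; see \cite{absil}. Inner products and norms of tangent vectors are taken in the Riemannian metric, with the base point suppressed. The Euclidean projection onto $\cY$ is denoted by $\mathcal{P}_{\cY}$. It satisfies the projection inequality
\begin{equation}\label{proj}
\langle\mathbf{w}-\mathcal{P}_{\cY}(\mathbf{w}),\,\bz-\mathcal{P}_{\cY}(\mathbf{w})\rangle\le0\qquad\text{for all }\mathbf{w}\text{ and all }\bz\in\cY.
\end{equation}

The regularization parameter is constant in \cite[Theorem 1]{arpgda}, so we call it $\lambda$ and set
\[
F(\bU,\by):=f(\bU,\by)-\frac{\lambda}{2}\|\by\|^2 .
\]
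Starting from any $(\bU_1,\by_1)\in\cM\times\cY$, iteration $k=1,2,\ldots$ of ARPGDA computes
\begin{align}
\bU_{k+1}&=\mathcal{R}_{\bU_k}(-\zeta_k\bg_k),\qquad\text{where }\bg_k:=\grad f(\bU_k,\by_k),\label{updateU}\\
\by_{k+1}&=\mathcal{P}_{\cY}\Big(\by_k+\frac{\nabla_{\by}f(\bU_{k+1},\by_k)-\lambda\by_k}{\lambda+\beta_k}\Big),\label{updatey}
\end{align}
with parameters $\zeta_k>0$ and $\beta_k\ge0$. The algorithm stops as soon as $(\bU_{k+1},\by_{k+1})$ is $\varepsilon$-stationary in the sense of Definition~\ref{def}. For the analysis, we let the recursion continue indefinitely.

\subsection{Iteration Complexity}

The stationarity notion and the smoothness assumption are those of \cite{arpgda}.

\begin{definition}\label{def}
A pair $(\bU,\by)\in\cM\times\cY$ is an $\varepsilon$-stationary point of problem \eqref{problem} if
\[
\|\grad f(\bU,\by)\|\le\varepsilon\qquad\text{and}\qquad\max_{\bz\in\cY}\,\langle\nabla_{\by}f(\bU,\by),\bz-\by\rangle\le\varepsilon .
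\]
\end{definition}

\begin{assumption}\label{ass}
The function $f$ is of class $C^1$, and for some $L_1,L_2>0$ the inequalities
\begin{subequations}
\begin{gather}
f(\mathcal{R}_{\bU}(\bD),\by)\le f(\bU,\by)+\langle\grad f(\bU,\by),\bD\rangle+\frac{L_1}{2}\|\bD\|^2,\label{L1}\\
\|\grad f(\bU,\by)-\grad f(\bU,\bz)\|\le L_2\|\by-\bz\|\label{L2}
\end{gather}
\end{subequations}
hold for all $\bU\in\cM$, $\bD\in T_{\bU}\cM$, and $\by,\bz\in\cY$.
\end{assumption}

Condition \eqref{L1} is the usual descent inequality along a retraction \cite{boumal}. We check both conditions for FPCA after the proof of the theorem.

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, let $\varepsilon>0$ and $\theta\in(0,2)$, and let $\beta_k\ge0$ satisfy $\sum_{k\ge1}\beta_k\le B<\infty$. Choose
\[
\lambda=\frac{\varepsilon}{8R^2},\qquad \zeta_k=\frac{\theta}{L_1+L_2^2/\sigma_k},\quad\text{where }\sigma_k:=\lambda+\beta_k+\beta_{k+1},
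\]
and put $C:=\Phi(\bU_1)-\Phi_*+\varepsilon/2+8R^2B$. Then $(\bU_{k+1},\by_{k+1})$ is $\varepsilon$-stationary for all but at most
\[
K:=\frac{2C}{\theta(2-\theta)}\Big(\frac{L_1}{\varepsilon^2}+\frac{8R^2L_2^2}{\varepsilon^3}\Big)+\frac{8R^2B}{\varepsilon}
\]
indices $k\ge1$. In particular, ARPGDA stops within $\lfloor K\rfloor+1=\cO(\varepsilon^{-3})$ iterations.
\end{theorem}

Theorem 1 of \cite{arpgda} is the case $\beta_k=\mu_kk^{-\rho}$ with $0\le\mu_k\le\mu$ and $\rho>1$, in which we may take $B=\mu\rho/(\rho-1)$.

\begin{proof}
Since $F(\bU_k,\cdot)$ is quadratic with Hessian $-\lambda\bI$, adding $\frac{\lambda}{2}\|\cdot-\by_k\|^2$ to it gives its linearization at $\by_k$. Our potential therefore has two expressions:
\begin{subequations}
\begin{align}
V_k&:=\max_{\bz\in\cY}\Big\{F(\bU_k,\bz)+\frac{\lambda}{2}\|\bz-\by_k\|^2\Big\}\label{Va}\\
&\phantom{:}=F(\bU_k,\by_k)+\max_{\bz\in\cY}\,\langle\nabla_{\by}F(\bU_k,\by_k),\bz-\by_k\rangle.\label{Vb}
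\end{align}
\end{subequations}
Distances in $\cY$ are at most $2R$, so \eqref{Va} gives $|V_k-\Phi(\bU_k)|\le2\lambda R^2=\varepsilon/4$.

\emph{Ascent step.} Apply \eqref{proj} to \eqref{updatey} and multiply by $\lambda+\beta_k$. As $\nabla_{\by}f$ does not depend on $\by$, we obtain, for all $\bz\in\cY$,
\begin{equation}\label{ascent}
\langle\nabla_{\by}F(\bU_{k+1},\by_{k+1}),\bz-\by_{k+1}\rangle\le\beta_k\langle\by_{k+1}-\by_k,\bz-\by_{k+1}\rangle\le4R^2\beta_k .
\end{equation}

\emph{Descent step.} For all $\bz\in\cY$, the update \eqref{updateU} and conditions \eqref{L1} and \eqref{L2} give
\begin{align}
F(\bU_{k+1},\bz)-F(\bU_k,\bz)
&\le-\zeta_k\|\bg_k\|^2+L_2\zeta_k\|\bg_k\|\,\|\bz-\by_k\|+\frac{L_1}{2}\zeta_k^2\|\bg_k\|^2\notag\\
&\le-\Big(1-\frac{\theta}{2}\Big)\zeta_k\|\bg_k\|^2+\frac{\sigma_k}{2}\|\bz-\by_k\|^2,\label{descent}
\end{align}
where the second line uses $ab\le a^2/(2\sigma_k)+\sigma_kb^2/2$ and $\zeta_k(L_1+L_2^2/\sigma_k)=\theta$.

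\emph{Counting.} Use \eqref{Vb} with \eqref{ascent}, and then \eqref{Va} with \eqref{descent} at $\bz=\by_{k+1}$:
\begin{equation}\label{chain}
V_{k+1}-4R^2\beta_k\ \le\ F(\bU_{k+1},\by_{k+1})\ \le\ V_k-\Big(1-\frac{\theta}{2}\Big)\zeta_k\|\bg_k\|^2+2R^2(\beta_k+\beta_{k+1}).
\end{equation}
Since $V_1\le\Phi(\bU_1)+\varepsilon/4$ and every $V_k\ge\Phi_*-\varepsilon/4$, summing yields $(1-\theta/2)\sum_{k\ge1}\zeta_k\|\bg_k\|^2\le C$. Because $\zeta_k\ge\theta/(L_1+L_2^2/\lambda)$, the number of $k$ with $\|\bg_{k+1}\|>\varepsilon$ is at most the first term of $K$. The number of $k$ with $\beta_k>\lambda$ is at most $B/\lambda$, which is the second term. For every other $k$, we have $\|\bg_{k+1}\|\le\varepsilon$, and \eqref{ascent} with $\nabla_{\by}f=\nabla_{\by}F+\lambda\by$ gives
\[
\max_{\bz\in\cY}\,\langle\nabla_{\by}f(\bU_{k+1},\by_{k+1}),\bz-\by_{k+1}\rangle\le4R^2\beta_k+2R^2\lambda\le6R^2\lambda<\varepsilon.\qedhere
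\]
\end{proof}

\noindent\textbf{Application to FPCA.}
For completeness, we verify Assumption~\ref{ass} for problem \eqref{fpca}, with the constants stated in \cite{arpgda}. The metric is Euclidean and the retraction is the polar one, $\bar\bU=(\bU+\bD)(\bI_r+\bD^T\bD)^{-1/2}$. Put $\bA=\sum_iy_i\bA_i\succeq0$. The identity $(\bU+\bD)(\bU+\bD)^T=\bar\bU(\bI_r+\bD^T\bD)\bar\bU^T$ gives
\[
f(\bar\bU,\by)-f(\bU,\by)+2\langle\bA\bU,\bD\rangle=\langle\bA,\bar\bU\bD^T\bD\bar\bU^T\rangle-\langle\bA,\bD\bD^T\rangle\le\|\bA\|_2\|\bD\|^2 .
\]
Since $\grad f(\bU,\by)$ is the orthogonal projection of $-2\bA\bU$ onto the tangent space, \eqref{L1} holds with $L_1=2\max_i\|\bA_i\|_2$. By the Cauchy--Schwarz inequality, the left side of \eqref{L2} is at most $2\|\by-\bz\|(\sum_i\|\bA_i\bU\|^2)^{1/2}$. Thus \eqref{L2} holds with $L_2=2\sqrt{s}$, where $s=\max_{\bU\in\mathcal{S}}\langle\sum_i\bA_i^2,\bU\bU^T\rangle$ is the sum of the $r$ largest eigenvalues of $\sum_i\bA_i^2$. Theorem~\ref{main} therefore applies to FPCA, with $R=1$.

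\section{Comparison with Existing Proofs}\label{sec:compare}

\noindent\textbf{Proofs that follow the regularized objective.}
The outline in \cite{arpgda} rests on a bound for $F(\bU_{k+1},\by_{k+1})-F(\bU_k,\by_k)$, stated there without derivation. The ascent step increases $F$, and this increase is controlled through the preceding iteration. Accordingly, the bound contains both $\beta_k\|\by_k-\by_{k-1}\|^2$ and $\beta_{k+1}\|\by_{k+1}-\by_k\|^2$. To complete that argument, one must also treat the first iteration, which has no predecessor, and bound $F(\bU_k,\by_k)$ from below.

The potential $V_k$ removes these three tasks. It already contains a maximum over all possible next dual points, so \eqref{chain} does not depend on how $\by_k$ was produced and carries no displacement terms. For the same reason, \eqref{chain} holds from $k=1$ on. Finally, both ends of the telescoping sum are bounded by $|V_k-\Phi(\bU_k)|\le\varepsilon/4$.

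\medskip
\noindent\textbf{Proofs that use a smooth value function.}
In our notation, the analyses in \cite{rada,xieli,storada} work with
\[
\Phi_k(\bU)=\max_{\bz\in\cY}\Big\{F(\bU,\bz)-\frac{\beta_k}{2}\|\bz-\by_k\|^2\Big\}.
\]
This route first differentiates $\Phi_k$, by means of the Moreau envelope or Danskin's theorem. It then needs a descent inequality for $\Phi_k$, obtained from Lipschitz conditions in the ambient space, and a comparison of $\Phi_{k+1}$ with $\Phi_k$; see \cite[Lemmas 1 and 3]{rada}. It does not directly cover ARPGDA, which moves along the gradient of $\Phi_{k-1}$ instead of $\Phi_k$ \cite[Section 3.1]{rada}. In \eqref{Va}, the squared distance has the opposite sign and cancels the curvature of $F$. The potential is the same function of $(\bU_k,\by_k)$ at every iteration, and we never differentiate it or identify a maximizer.

\medskip
\noindent\textbf{Ideas taken from earlier work.}
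The function $F$, the parameters, and a bound of order $R^2(\lambda+\beta_k)$ on the dual residual all appear in \cite{arpgda}, which follows \cite{pan}. Treating the $\beta_k$ terms as summable errors is also done in \cite{arpgda,rada}, and the use of Young's inequality in \eqref{descent} is standard. The last term of \eqref{Vb} is the Frank--Wolfe gap \cite{jaggi} of $F(\bU_k,\cdot)$. Potentials that include a measure of dual suboptimality are common; see, e.g., \cite{linagarajan}. The closest relatives of $V_k$ that we know are the partial forward-backward envelope of \cite{hu}, which maximizes a dual linearization minus a proximal term, and one component of the potential in \cite[(4.15)]{chen}, which also has a positive squared distance inside a maximum. We are not aware of an earlier use of $V_k$ itself for this theorem.

\section{Conclusion}

We gave a self-contained proof of the $\cO(\varepsilon^{-3})$ iteration bound for ARPGDA, in which the two expressions of one potential reduce the analysis to the single chain \eqref{chain}. The argument allows any nonnegative summable sequence $\{\beta_k\}$, and it bounds the total number of iterates that fail to be $\varepsilon$-stationary.

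\end{document}
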